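\documentclass[journal,12pt,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}

\begin{document}
\title{1-Bit Federated Learning Over the Air Without an Error Floor: A Cut-Set Law for Unequal Workers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

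\begin{abstract}
The convergence bound of Fan, Wang, Huo and Tian for 1-bit compressive sensing (CS) based federated learning (FL) over the air has an error floor that no choice of power, schedule or sparsity removes. Later compressed schemes avoid a floor, but their guarantees decay as $1/\sqrt T$ in the number of rounds $T$. We give a 1-bit scheme that converges at rate $O(1/T)$ with no floor, for smooth non-convex losses, at fixed peak power and under fading. The workers may have arbitrary data sizes, power limits and channel laws. The cost of channel noise at a given accuracy is described by one maximum over subsets of workers. In high dimension, the same quantity bounds every protocol from below, including protocols with unquantized signals, feedback and local training. If only the global loss is assumed smooth, the two bounds agree up to absolute constants in rounds and accuracy on noise-limited networks, and up to logarithmic factors otherwise. We also determine the gain from smoothness of the local losses, up to a factor polylogarithmic in the ratio of the data sizes.
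\end{abstract}
\begin{IEEEkeywords}
Federated learning, analog aggregation, 1-bit compressive sensing, worker scheduling, minimax lower bound.
\end{IEEEkeywords}

\section{Introduction}
In FL over the air, $U$ workers transmit simultaneously, and a parameter server (PS) updates a $D$-dimensional model from the noisy sum that it receives. Fan, Wang, Huo and Tian \cite{fan} let each worker send only $S$ signs per round, obtained by 1-bit CS of its exact local gradient. For an $L$-smooth loss with initial gap $\Delta$, their Theorem~1 bounds the average squared gradient norm by $O(L\Delta/T)$ plus an error floor. They then choose powers and schedules to lower this floor. However, the floor contains the square of a reconstruction constant that is at least $4$. It is therefore at least $16$, even without noise or sparsification.

Related analyses treat majority voting \cite{zhu}, 1-bit error feedback \cite{liu}, and compression with clipping \cite{wen}. The closest recent result is that of Jang, Lyu and Yang \cite{jang}, who obtain $O(1/\sqrt T)$ without a floor under compression and a peak power limit. They allow stochastic gradients, but their channel term remains of order $1/\sqrt T$ when the gradients are exact. The rate $O(1/T)$ is known for compressed messages on noiseless individual links \cite{marina}. As for converses, the over-the-air lower bounds in \cite{jmt,jha} concern stochastic convex problems with one worker or with identical workers. The non-convex lower bounds in \cite{huang,tyurin} restrict the algorithms or compressors and involve no channel noise.

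Three questions remain. Can signs sent at fixed power give the rate $O(1/T)$ with no floor? How should workers with unequal data and channels be scheduled? Could a different protocol do substantially better? Our contributions are as follows.
\begin{itemize}
\item We construct a 1-bit scheme whose error after $J$ model updates is at most $5L\Delta/J+(100\delta G)^2$. Here $G$ bounds the local gradients and $\delta\ge0$ is a design parameter. The average number of rounds per update does not grow with $J$, so $\delta=0$ gives the rate $O(1/T)$ with no floor (Theorem~\ref{th:upper}).
\item We express the cost of noise through a cut-set quantity $\Theta(\delta)$. An explicit schedule attains it by dividing the workers into silent, linear and modulo transmitters.
\item We prove a lower bound in terms of the same quantity for arbitrary protocols (Theorem~\ref{th:lower} and Corollary~\ref{cor}). To our knowledge, this is the first such characterization for non-convex FL over the air with unequal workers.
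\end{itemize}

Our scheme keeps the sign alphabet, channel inversion and learning rate $1/L$ of \cite{fan}, but changes the encoder and decoder. Several of its ingredients are known. Recursive gradient differences come from \cite{sarah}, and were used against additive Gaussian noise in private optimization \cite{diff2}. Modulo transmission with receiver side information follows \cite{nazer,kochman}, and the adaptive scale follows the zooming quantizers of \cite{brockett}. We also use digit-wise aggregation \cite{sahin}, Kashin representations \cite{lv,safaryan}, and Gaussian correlation estimates from non-linear measurements \cite{plan}. The lower bound uses the random rotation and soft projection of \cite{carmon}. A well with a moving center, which adds a hidden direction to each link of a chain, appears in the zeroth-order lower bound of Xia and Yuan \cite{xia}. What we add is a correction step that contracts in mean square from every state, the cut-set schedule, and a division of the hard function between two sets of workers such that neither can advance alone.

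Section~II describes the system. Section~III gives the algorithm and its convergence, and Section~IV gives the lower bound. Section~V evaluates the bounds for identical workers, and Section~VI concludes. The longer proofs are in the appendices.

\section{System Model}
Throughout, $C$ and $c$ denote positive absolute constants that may change between occurrences. Logarithms are natural unless a base is shown.

\subsection{FL Model}
Worker $i$ has $K_i\ge1$ samples and a differentiable local loss $F_i:\R^D\to\R$. The global loss is
\[
F=\sum_{i=1}^U\omega_iF_i,\qquad \omega_i=\frac{K_i}{K_1+\dots+K_U}.
\]
Training starts at $\bw_0=\mathbf 0$, and local gradients are exact, as in \cite{fan}. An output $\hat\bw$ is \emph{$\varepsilon$-accurate} if $\E\|\nabla F(\hat\bw)\|^2\le\varepsilon^2$.

\subsection{Analog Aggregation Transmission Model}
A \emph{round} consists of $S$ channel uses. In round $t$ the PS receives
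\begin{equation}\label{eq:channel}
\by_t=\sum_{i=1}^Uh_{i,t}\bx_{i,t}+\bz_t,\qquad \|\bx_{i,t}\|_\infty^2\le P_i,\qquad \bz_t\sim\mathcal N(\mathbf 0,\sigma^2\mathbf I_S).
\end{equation}
The real fading coefficients and the noise vectors are all independent, and the law of $h_{i,t}$ depends only on $i$. The coefficients of a round are known to everyone just before transmission. The downlink is error-free, and randomness may be shared.

We describe the link of worker $i$ by numbers $a_i>0$ and $\bar a_i<\infty$ such that
\[
\Pr\big(|h_{i,t}|\sqrt{P_i}\ge\sigma a_i\big)\ge\tfrac12,\qquad \bar a_i^2=P_i\,\E h_{i,t}^2/\sigma^2 .
\]
For constant, centered Gaussian or Rayleigh coefficients, taking the median for $a_i$ gives $\bar a_i\le2a_i$. For a set $\cA$ of workers, $\omega(\cA)$, $a(\cA)$ and $\bar a(\cA)$ denote sums over $\cA$. Our scheme is built from three operations.

\subsubsection{Dimension Reduction and Reconstruction}
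For every sparsity level $1\le\kappa\le D$ there are $d\le\min\{D,C\kappa\log(eD/\kappa)\}$ and $\bm\Phi\in\R^{d\times D}$ such that $\frac12\|\bv\|\le\|\bm\Phi\bv\|\le\|\bv\|$ for all $2\kappa$-sparse $\bv$ \cite{rip}. For $\kappa=D$ we take $\bm\Phi=\mathbf I$. Let $\mathrm{Dec}(\bs)$ minimize $\|\bm\Phi\bv-\bs\|$ over $\kappa$-sparse $\bv$. For every $\kappa$-sparse $\bg$,
\begin{equation}\label{eq:dec}
\|\mathrm{Dec}(\bs)-\bg\|\le2\|\bm\Phi(\mathrm{Dec}(\bs)-\bg)\|\le4\|\bs-\bm\Phi\bg\|.
\end{equation}

\subsubsection{Quantization and Aggregation}
Suppose that each worker $i$ in a group $\cG$ holds $\bu_i\in[-1,1]^m$. The PS wants $\sum_{i\in\cG}c_i\bu_i$, for public $c_i>0$, with tolerance $\eta>0$. For $l=1,\dots,\nu$ put
\[
\varrho=\max_{i\in\cG}\frac{c_i}{a_i},\quad
\nu=\Big\lceil\log_4\Big(2+\frac{512\sum_i c_i^2}{\eta}\Big)\Big\rceil,\quad
t_l=\frac{2^{-l}}{1-2^{-\nu}},\quad
k_l=8\nu+\Big\lceil\frac{128t_l\varrho^2}{\eta}\Big\rceil .
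\]
The sums $\sum_l\pm t_l$ form an equally spaced grid with endpoints $\pm1$. Each worker independently rounds each entry, without bias, to one of the two neighboring grid points. This gives $\sum_lt_l\mathbf c_{i,l}$ with $\mathbf c_{i,l}\in\{\pm1\}^m$.

A \emph{pass} consists of $\lceil m/S\rceil$ rounds and offers each coordinate one channel use. Digit $l$ receives $4k_l$ passes. Worker $i$ is \emph{eligible} in round $t$ if $|h_{i,t}|\sqrt{P_i}\ge\sigma a_i$ and an independent coin shows heads. The coin is biased so that eligibility has probability exactly $1/2$. The worker sends each entry of $\mathbf c_{i,l}$, multiplied by $\sigma c_i/(\varrho h_{i,t})$, on its first $k_l$ eligible opportunities, or on all of them if there are fewer. It is silent otherwise. The power limit holds because $c_i/\varrho\le a_i$.

Let $\mathbf Y_l\in\R^m$ be the sum of the received passes for digit $l$, and let $\mu_l=\E\min\{\mathrm{Bin}(4k_l,\frac12),k_l\}$. The PS forms
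\begin{equation}\label{eq:est}
\hat\bu=\frac{\varrho}{\sigma}\sum_{l=1}^\nu\frac{t_l}{\mu_l}\mathbf Y_l .
\end{equation}

For vectors bounded in Euclidean norm we use Kashin's representation \cite{lv}. There is an absolute constant $C_K$ such that, for every $d$, some $\bm\Psi\in\R^{2d\times d}$ with orthonormal columns represents each $\bv\in\R^d$ as $\bm\Psi^T\mathbf p$ with $\|\mathbf p\|_\infty\le C_K\|\bv\|/\sqrt{2d}$. Given $\bv_i=\bm\Psi^T\mathbf p_i$ with $\|\bv_i\|\le c_i$, the operation \textsc{Sum} applies the procedure above to $\bu_i=\sqrt{2d}\,\mathbf p_i/(C_Kc_i)$ with tolerance $\eta/C_K^2$. It returns $C_K\bm\Psi^T\hat\bu/\sqrt{2d}$ as an estimate of $\sum_i\bv_i$.

\subsubsection{Modulo Correction}
Now let the vectors $\bv_i\in\R^d$ have any size. The PS holds a \emph{pair} $(\bs,b)$, consisting of an estimate $\bs$ of $\bv=\sum_{i\in\cG}\bv_i$ and a public scale $b>0$. The operation \textsc{Correct} uses a large absolute integer $C_1$ and a small absolute constant $\eta_1$, both fixed in Appendix~B.

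Draw fresh shared vectors $\bm\phi_1,\dots,\bm\phi_m\sim\mathcal N(\mathbf 0,\mathbf I_d)$, where $m=C_1d$. Worker $i$ defines $\bu_i\in[-1,1)^m$ by $\pi u_{i,p}\equiv\langle\bm\phi_p,\bv_i\rangle/b\pmod{2\pi}$. The PS obtains \eqref{eq:est} with $c_i=1$ and tolerance $\eta_1$, and computes
\[
\vartheta_p=\pi\hat u_p-\frac{\langle\bm\phi_p,\bs\rangle}{b},\qquad
\hat\mu=\frac1m\sum_p\cos\vartheta_p,\qquad
\hat{\mathbf m}=\frac1m\sum_p\bm\phi_p\sin\vartheta_p .
\]
If $\hat\mu\ge\frac12$ and $\|\hat{\mathbf m}\|\le1$, it \emph{accepts} and replaces the pair by $(\bs+b\hat{\mathbf m}/\hat\mu,\ b/2)$. Otherwise it \emph{rejects} and replaces the pair by $(\bs,2b)$.

\section{The Convergence Analysis}
\subsection{Basic Assumptions}
The following parameters are positive and known to all parties.

\textbf{Assumption 1 (global smoothness):} $\nabla F$ is $L$-Lipschitz, and $F(\bw_0)-\inf F\le\Delta$.

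\textbf{Assumption 2 (bounded local gradients):} $\|\nabla F_i(\bw)\|\le G$ for all $i$ and $\bw$.

\textbf{Assumption 3 (local smoothness, optional):} Each $\nabla F_i$ is $\lambda L$-Lipschitz, where $\lambda\in[1,\infty]$.

\textbf{Assumption 4 (sparsity, optional):} $\nabla F(\bw)$ and all $\nabla F_i(\bw)$ are $\kappa$-sparse for every $\bw$.

The choices $\lambda=\infty$ and $\kappa=D$ make the last two assumptions empty, and this case corresponds to \cite{fan}. We need neither second derivatives nor the sample-wise gradient bound assumed there.

\subsection{Aggregation Errors}
\begin{lemma}\label{lem:sum}
Each entry $\zeta$ of $\hat\bu-\sum_ic_i\bu_i$ satisfies $\E\zeta=0$ and $\E\zeta^4\le\eta^2$. The error $\bm\xi$ of \textsc{Sum} satisfies $\E\bm\xi=\mathbf 0$ and $\E\|\bm\xi\|^4\le\eta^2$. The number of rounds is at most
\begin{align}
&C\lceil d/S\rceil\Big[\log^2\Big(2+\sum_{i\in\cG}\frac{c_i^2}{\eta}\Big)+\max_{i\in\cG}\frac{c_i^2}{a_i^2\eta}\Big]&&\text{for \textsc{Sum}},\label{eq:costsum}\\
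&C\lceil d/S\rceil\Big[\log^2(2U)+\max_{i\in\cG}a_i^{-2}\Big]&&\text{for \textsc{Correct}}.\label{eq:costcor}
\end{align}
\end{lemma}
\begin{proof}See Appendix~A.\end{proof}

We measure a pair with error $\be=\bv-\bs$ by the potential
\[
V(\be,b)=\frac{\|\be\|^4}{b^2}+\frac{b^2}{64},\qquad V(\mathbf 0,0)=0 .
\]
It penalizes both a scale that is too small and a scale that is too large.

\begin{lemma}\label{lem:V}
(a) We have $\|\be\|^2\le4V(\be,b)$, and $V(\be,b)\le2b^2$ if $\|\be\|\le b$. The function $\sqrt V$ is subadditive in $(\be,b)$.

(b) If $\E\bm\xi=\mathbf 0$ and $\E\|\bm\xi\|^4\le\eta^2$, then $\E V(\be-\bm\xi,\sqrt{b^2+\eta})\le V(\be,b)+10\eta$.

(c) For all $\bv_i$, $\bs$ and $b>0$, the error and scale after \textsc{Correct} satisfy $\E V(\be',b')\le\frac12V(\be,b)$.
\end{lemma}
\begin{proof}See Appendix~B.\end{proof}

\begin{remark}
Part (c) also holds when the error is far outside the modulo range. Rare decoding failures are therefore repaired later, and the cost of a correction need not grow with the training horizon.
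\end{remark}

\subsection{Worker Scheduling and Model Updating}
Let $\theta(x)=\min\{1,\lambda x\}$ for $x>0$. For $\delta\in[0,1]$ define
\begin{equation}\label{eq:Theta}
\Theta(\delta)=\max_{\cA\ne\emptyset:\ \omega(\cA)\ge\delta}\ \frac{\theta(\omega(\cA))}{a(\cA)^2}.
\end{equation}
The maximum runs over the sets that hold too much data to be ignored. The denominator is the signal-to-noise ratio (SNR) of a set whose members transmit coherently. Put $\theta_i=\theta(\max\{\omega_i,\delta\})$.

\begin{lemma}\label{lem:schedule}
Write $\Theta=\Theta(\delta)$. The workers can be partitioned into a silent set $\cZ$, a linear set $\cL$ and a modulo set $\cM$ such that:
\begin{enumerate}
\item $\omega(\cZ)\le\delta$, and $\cZ=\cL=\emptyset$ if $\delta=0$;
\item $\omega_i<\delta$ and $\omega_i^2/a_i^2\le4\delta^2\Theta/\theta(\delta)$ for $i\in\cL$;
\item $a_i^2\ge\theta_i/(4\Theta)$ for $i\in\cM$.
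\end{enumerate}
\end{lemma}
\begin{proof}
If $\delta=0$, put every worker in $\cM$ and apply \eqref{eq:Theta} to singletons. Otherwise let $a_*^2=\theta(\delta)/\Theta$. By \eqref{eq:Theta}, $a(\cA)<a_*$ implies $\omega(\cA)<\delta$.

Let $\cM=\{i:a_i\ge a_*/2\}$. The third claim follows from \eqref{eq:Theta} for $\{i\}$ if $\omega_i\ge\delta$, and from the definition of $a_*$ otherwise.

Sort the other workers by decreasing $\omega_i/a_i$. Move them into $\cZ$ until $a(\cZ)\ge a_*/2$ or none remains, and let $\cL$ be the rest. Then $a(\cZ)<a_*$, so $\omega(\cZ)<\delta$. Every $i\in\cL$ has $\omega_i<\delta$ and $\omega_i/a_i\le\omega(\cZ)/a(\cZ)\le2\delta/a_*$.
\end{proof}

Split $\cM$ into the groups $\cM_l=\{i\in\cM:2^{-l-1}<\theta_i\le2^{-l}\}$, $l\ge0$. Define
\[
B=1+\#\{l\ge1:\cM_l\ne\emptyset\},\qquad
\bar n=\Big\lfloor\frac1{\min_i\theta_i}\Big\rfloor,\qquad
J_0=(\bar n-1)\log\Big(\bar n+\frac{\bar nG^2}{L\Delta}\Big).
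\]
We always have $B\le3+\log_2(\max_iK_i/\min_iK_i)$. If $\lambda=\infty$, then $B=1$ and $J_0=0$.

At iteration $j$, the PS keeps for each group $\cG$ a pair that estimates $\bv_j^{\cG}=\sum_{i\in\cG}\omega_i\bm\Phi\nabla F_i(\bw_j)$. Empty groups are skipped and have the pair $(\mathbf 0,0)$. Let $r_j=L\|\bw_{j+1}-\bw_j\|$. An \emph{increment with period $n$} estimates $\bv_j^{\cG}-\bv_{j-1}^{\cG}$ by \textsc{Sum} with
\begin{equation}\label{eq:inc}
c_i=\lambda\omega_ir_{j-1},\qquad \eta=\frac{\eta_0r_{j-1}^2}{nB^2},\qquad \eta_0=2^{-17}.
\end{equation}
The result is added to $\bs$, and $b$ becomes $\sqrt{b^2+\eta}$. The number of rounds does not depend on $r_{j-1}$. If $r_{j-1}=0$, these rounds are idle and the pair is unchanged.

\medskip\noindent\textbf{Algorithm 1.} Set $(\bs_{-1},b_{-1})=(\mathbf 0,0)$ and $r_{-1}=\sqrt{2L\Delta}$. For $j=0,1,\dots$:
\begin{enumerate}
\item The pair of $\cZ$ is $(\mathbf 0,\delta G)$.
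\item The group $\cL$ has period $n=\lfloor1/\theta(\delta)\rfloor$. If $n$ divides $j$, estimate $\bv_j^{\cL}$ afresh by \textsc{Sum} with $c_i=\omega_iG$ and $\eta=\delta^2G^2$, and set the scale to $\delta G$. Otherwise apply an increment.
\item Each $\cM_l$ with $l\ge1$ has period $n=2^l$. For $j=0$, start from $(\mathbf 0,G)$ and apply \textsc{Correct} $\lceil\log_2(1+2nB^2G^2/(\eta_0L\Delta))\rceil$ times. For $j\ge1$, apply an increment, followed by one \textsc{Correct} if $n$ divides $j$.
\item Let $(\bs_j',b_j')$ be the sum of the pairs from steps 1--3. For $\cM_0$, start from $(\bs_{j-1}-\bs_j',\ b_{j-1}+b_j'+r_{j-1})$ and apply \textsc{Correct} 20 times. Let $(\bs_j,b_j)$ be the sum of $(\bs_j',b_j')$ and the pair of $\cM_0$.
\item Set $\hat\bg_j=\mathrm{Dec}(\bs_j)$ and broadcast $\bw_{j+1}=\bw_j-\hat\bg_j/L$.
\end{enumerate}
No increment is ever used when $\lambda=\infty$.

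\subsection{Convergence Analysis}
\begin{theorem}\label{th:upper}
Let Assumptions 1--4 hold, and let $\delta\in[0,1]$. For every $J\ge1$, Algorithm~1 satisfies
\begin{equation}\label{eq:main}
\frac1J\sum_{j=0}^{J-1}\E\|\nabla F(\bw_j)\|^2\le\frac{5L\Delta}{J}+(100\,\delta G)^2 .
\end{equation}
These $J$ iterations take a deterministic number of rounds
\begin{equation}\label{eq:rounds}
T\le C\,B^3\Big\lceil\frac dS\Big\rceil\big[\log^2(2U)+\Theta(\delta)\big](J+J_0).
\end{equation}
\end{theorem}
\begin{proof}See Appendix~C.\end{proof}

The left side of \eqref{eq:main} equals $\E\|\nabla F(\hat\bw)\|^2$ for a uniformly chosen iterate $\hat\bw$, which we take as the output.

\begin{remark}
Since $\theta$ is subadditive, $\Theta(0)=\max_i\theta(\omega_i)/a_i^2$. With $\delta=0$, $\lambda=\infty$ and $\kappa=D$, only Assumption~1 is used, and the theorem gives
\[
\E\|\nabla F(\hat\bw)\|^2\le C\Big\lceil\frac DS\Big\rceil\Big[\log^2(2U)+\frac1{\min_ia_i^2}\Big]\frac{L\Delta}{T}.
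\]
Thus compression, quantization, noise and missed transmissions affect only the coefficient of $1/T$. For sparse gradients, $D$ is replaced by $O(\kappa\log(eD/\kappa))$. A positive $\delta$ is useful for a prescribed accuracy $\varepsilon\le G$. The choices $\delta=\varepsilon/(200G)$ and $J=\lceil7L\Delta/\varepsilon^2\rceil$ suffice, and $\Theta(\delta)$ can be far smaller than $\Theta(0)$.
\end{remark}

\section{Minimization of the Number of Rounds}
\subsection{Problem Formulation}
We compare Algorithm~1 with all protocols of the following form. In each round, every worker first evaluates $F_i$ and $\nabla F_i$ at adaptively chosen points of its own. The fading coefficients are then revealed. Each worker sends any vector allowed by \eqref{eq:channel}, and $\by_t$ is given to everyone. A worker's actions may depend on its own evaluations, the shared randomness, and all revealed coefficients and channel outputs. The final output depends on the public information only.

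Memory and computation are unlimited, and the total number of evaluations is less than $Q$. This class includes arbitrary channel codes, scheduling and power policies, error feedback, and local training.

\subsection{A Lower Bound for All Protocols}
\begin{theorem}\label{th:lower}
There are absolute constants $C_0,c>0$ with the following property. Put $\Lambda=L\Delta/\varepsilon^2$, and suppose that
\[
\max_i\omega_i\le\tfrac12,\qquad L\Delta\le G^2,\qquad \kappa\ge C_0\Lambda\log(2Q\Lambda).
\]
Let $\cA$ satisfy $\omega(\cA)\ge C_0\varepsilon/G$ and $\Lambda\,\theta(\omega(\cA))\ge C_0$. Every $T$-round protocol that is $\varepsilon$-accurate on all losses satisfying Assumptions 1--4 has
\begin{equation}\label{eq:lower}
T\ge c\,\frac{\kappa}{S}\,\frac{L\Delta}{\varepsilon^2}\,\frac{\theta(\omega(\cA))}{\log(1+\bar a(\cA)^2)} .
\end{equation}
\end{theorem}
\begin{proof}See Appendix~D.\end{proof}

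\begin{corollary}\label{cor}
Assume the first display of Theorem~\ref{th:lower}, together with $\kappa=D\ge S$ and $\bar a_i\le2a_i$ for all $i$. Put $\delta=C_0\varepsilon/G$, and let $\Lambda\ge C(1+J_0)$ for a sufficiently large absolute $C$. Every $\varepsilon$-accurate protocol needs
\[
T\ge c\,\frac DS\,\frac{L\Delta}{\varepsilon^2}\Big[\Theta(\delta)+\frac1{\log(1+(\sum_i\bar a_i)^2)}\Big],
\]
while Algorithm~1 is $C\varepsilon$-accurate with
\[
T\le CB^3\,\frac DS\,\frac{L\Delta}{\varepsilon^2}\big[\Theta(\delta)+\log^2(2U)\big].
\]
\end{corollary}
\begin{proof}
We have $\delta\le C_0/\sqrt\Lambda\le1$. Every set in \eqref{eq:Theta} has $\theta(\omega(\cA))\ge\min_i\theta_i\ge1/(2\bar n)$, and $\bar n\le1+2J_0$. Theorem~\ref{th:lower} therefore applies to every such set. Apply it to the set of all workers and to a maximizer in \eqref{eq:Theta}, using $\log(1+\bar a(\cA)^2)\le4a(\cA)^2$ for the latter. For the upper bound take $J=\lceil\Lambda\rceil$ in Theorem~\ref{th:upper}.
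\end{proof}

\begin{remark}
Call the network \emph{noise-limited} if $\Theta(\delta)\ge\log^2(2U)$. For $\lambda=\infty$, the two bounds then agree up to absolute constants in rounds and accuracy, however unequal the workers are. In this regime, signs are as good as arbitrary real signals. The same holds for every $\lambda$ when the data sizes have a bounded ratio. Outside this regime the bounds differ by at most a further factor $C\log^2(2U)\log(2+(\sum_i\bar a_i)^2)$. For $S\le\kappa<D$, the two theorems differ by an additional factor $O(\log(eD/\kappa))$.
\end{remark}

\section{Evaluation for Identical Workers}
Let $\omega_i=1/U$ and $a_i^2=\gamma$. The smallest admissible set attains the maximum in \eqref{eq:Theta}. For $\delta$ of order $\varepsilon/G$,
\[
\Theta(\delta)\asymp\frac{M\min\{M,\lambda\}}{U^2\gamma},\qquad M=\min\{U,G/\varepsilon\}.
\]
Under the conditions of Corollary~\ref{cor}, the optimal number of rounds of a noise-limited network is therefore of order $DL\Delta/(S\gamma)$ times the following factor.
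\begin{center}
\begin{tabular}{l|cc}
 & $\varepsilon\ge G/U$ & $\varepsilon\le G/U$\\ \hline
only $F$ smooth ($\lambda=\infty$) & $G^2/(U^2\varepsilon^4)$ & $1/\varepsilon^2$\\
every $F_i$ smooth ($\lambda=1$) & $G/(U^2\varepsilon^3)$ & $1/(U\varepsilon^2)$
\end{tabular}
\end{center}
The familiar rate $\varepsilon^2\propto T^{-1/2}$ is optimal only in the upper left entry. Local smoothness improves it to $T^{-2/3}$. Both rates become $1/T$ once the target accuracy is finer than the contribution $G/U$ of a single worker.

\section{Conclusion}
One-bit FL over a fading multiple access channel can converge at rate $O(1/T)$ with no error floor, and the quantity \eqref{eq:Theta} governs the cost of noise for unequal workers. Some questions are not settled here. The logarithmic gap at high SNR remains, as does the factor $B^3$ for locally smooth losses with very unequal data sizes. The lower bound requires high dimension, $L\Delta\le G^2$, and that no worker holds more than half of the data. Our constants are large and unoptimized, and we make no claim about empirical performance or decoding time.

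\appendices
\section{Proof of Lemma \ref{lem:sum}}
Fix a coordinate and write $\|X\|_p=(\E|X|^p)^{1/p}$ for a random variable $X$. Let $N_{i,l}$ be the number of times that worker $i$ sends digit $l$ of this coordinate. Different passes use different rounds. Hence the $N_{i,l}$ are independent of each other and of the rounding, with law $\min\{\mathrm{Bin}(4k_l,\frac12),k_l\}$.

Hoeffding's inequality gives $\Pr(N_{i,l}<k_l)\le e^{-k_l/2}$. Thus $\mu_l\ge k_l/2$ and
\[
\|N_{i,l}/\mu_l-1\|_4\le\frac{2\|N_{i,l}-k_l\|_4}{\mu_l}\le4e^{-k_l/8}\le4\cdot2^{-\nu}.
\]
The error is $\zeta=\sum_ic_iX_i+Z$, where $X_i=\sum_lt_lc_{i,l}N_{i,l}/\mu_l-u_i$ and $Z$ is centered Gaussian. The $X_i$ are independent and centered. The grid spacing is at most $4\cdot2^{-\nu}$ and $\sum_lt_l=1$, so $\|X_i\|_4\le8\cdot2^{-\nu}$. Expanding the fourth power gives
\[
\Big\|\sum_ic_iX_i\Big\|_4^2\le\sqrt3\sum_ic_i^2\|X_i\|_4^2\le64\sqrt3\cdot4^{-\nu}\sum_ic_i^2\le\frac\eta4 .
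\]
Moreover,
\[
\E Z^2=\varrho^2\sum_l\frac{4k_lt_l^2}{\mu_l^2}\le16\varrho^2\sum_l\frac{t_l^2}{k_l}\le\frac\eta8,
\]
so $\|Z\|_4^2\le\eta/4$. Hence $\E\zeta=0$ and $\|\zeta\|_4\le\sqrt\eta$.

The error of \textsc{Sum} is a linear function of such errors $\zeta_1,\dots,\zeta_{2d}$, and $\|\bm\xi\|^2\le\frac{C_K^2}{2d}\sum_p\zeta_p^2$. Each $\zeta_p^2$ has $L^2$ norm at most $\eta/C_K^2$, so Minkowski's inequality gives $\E\|\bm\xi\|^4\le\eta^2$. No independence between coordinates is needed. Finally, the number of passes is $4\sum_lk_l\le36\nu^2+512\varrho^2/\eta$, which gives \eqref{eq:costsum} and \eqref{eq:costcor}.\qed

\section{Proof of Lemma \ref{lem:V}}
(a) The first claim is the inequality between arithmetic and geometric means, and the second is immediate. The function $\sqrt V$ is the Euclidean norm of $(\|\be\|^2/b,\ b/8)$. Both entries are nonnegative and subadditive, the first by the Cauchy--Schwarz inequality
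\begin{equation}\label{eq:cs}
\frac{(x+x')^2}{b+b'}\le\frac{x^2}{b}+\frac{x'^2}{b'} .
\end{equation}

(b) The variable $\|\be\|^2-2\langle\be,\bm\xi\rangle$ has $L^2$ norm at most $(\|\be\|^4+4\|\be\|^2\eta)^{1/2}\le\|\be\|^2+2\eta$. Adding $\|\bm\xi\|^2$ gives $\E\|\be-\bm\xi\|^4\le(\|\be\|^2+3\eta)^2$. By \eqref{eq:cs}, the expected potential increases by at most $9\eta+\eta/64$.

(c) Put $\bx=\be/b$, $t=\|\bx\|$ and $\mu=e^{-t^2/2}$, so that $V=b^2(t^4+1/64)$. By Lemma~\ref{lem:sum},
\[
\vartheta_p\equiv\langle\bm\phi_p,\bx\rangle+\zeta_p\pmod{2\pi},\qquad \E[\zeta_p^2\mid\bm\phi_1,\dots,\bm\phi_m]\le\pi^2\eta_1 .
\]
The Gaussian characteristic function and its gradient give $\E\cos\langle\bm\phi_p,\bx\rangle=\mu$ and $\E[\bm\phi_p\sin\langle\bm\phi_p,\bx\rangle]=\mu\bx$. If all $\zeta_p$ were zero, $\hat\mu$ and $\hat{\mathbf m}$ would therefore have mean squared errors at most $1/m$ and $d/m$.

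Let $\mathbf N$ be the matrix with rows $\bm\phi_p^T$. Its operator norm has mean at most $\sqrt m+\sqrt d$ \cite{ds} and variance at most $1$ by the Gaussian Poincar\'e inequality. Hence $\E\|\mathbf N\|^2\le5m$. Sine and cosine are $1$-Lipschitz, so the squared changes in $\hat\mu$ and $\hat{\mathbf m}$ caused by the $\zeta_p$ are at most $\sum_p\zeta_p^2/m$ and $\|\mathbf N\|^2\sum_p\zeta_p^2/m^2$. Consequently,
\[
\E\big[(\hat\mu-\mu)^2+\|\hat{\mathbf m}-\mu\bx\|^2\big]\le4/C_1+12\pi^2\eta_1 .
\]
Fix $C_1$ and $\eta_1$ so that this is at most $10^{-4}\,2^{-19}$. By Markov's inequality, both errors are at most $0.01$ on an event of probability at least $1-2^{-19}$. Let $V'$ be the new potential. On this event there are two cases.
\begin{itemize}
\item If the PS accepts, then $\mu\ge0.49$ and $t\le1.2$. Hence $\|\hat{\mathbf m}/\hat\mu-\bx\|\le2(0.01+0.01t)\le0.044$, and $V'/b^2\le4(0.044)^4+1/256\le1/192$. Thus $V'\le V/3$.
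\item If the PS rejects, then $\hat\mu<1/2$, because $\|\hat{\mathbf m}\|\le e^{-1/2}+0.01<1$. Hence $\mu<0.51$ and $t>1$. Thus $V'=b^2(t^4/4+1/16)\le V/3$.
\end{itemize}
On every outcome, rejection gives $V'\le4V$, and acceptance gives
\[
V'\le b^2\big(4(t+2)^4+1/256\big)\le b^2(32t^4+513)\le2^{16}V .
\]
Therefore $\E V'\le V/3+V/8\le V/2$.\qed

\section{Proof of Theorem \ref{th:upper}}
Every operation uses fresh randomness, so Lemmas \ref{lem:sum} and \ref{lem:V} apply conditionally on the past. The bounds $c_i$ supplied to \textsc{Sum} are valid by Assumptions 2--4 and the choice of $\bm\Phi$. Define
\[
\Sigma_g=\sum_{j=0}^{J-1}\E\|\nabla F(\bw_j)\|^2,\qquad
\Sigma_e=\sum_{j=0}^{J-1}\E\|\hat\bg_j-\nabla F(\bw_j)\|^2,\qquad
\Sigma_r=\sum_{j=0}^{J-1}\E r_j^2 .
\]
Since $r_j=\|\hat\bg_j\|$, we have $\Sigma_r\le2\Sigma_g+2\Sigma_e$. All these expectations are finite, by induction on $j$ using the one-step bounds below and $\|\nabla F(\bw_{j+1})\|\le\|\nabla F(\bw_j)\|+r_j$. Sums over $j$ run from $0$ to $J-1$.

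\emph{Step 1: the groups other than $\cM_0$.} Let $V_j^{\cG}$ be the potential of group $\cG$ at the end of iteration $j$. Since $\|\bv_j^{\cZ}\|\le\delta G$, we have $V_j^{\cZ}\le2\delta^2G^2$.

A fresh estimate for $\cL$ has expected potential at most $2\delta^2G^2$. An increment adds at most $10\eta_0\E r_{j-1}^2/(nB^2)$, and this addition affects at most $n$ iterations. Hence
\[
\sum_j\E V_j^{\cL}\le2\delta^2G^2J+10\eta_0\Sigma_r .
\]

For $\cM_l$ with $l\ge1$, the initial corrections reduce a potential of at most $2G^2$ to at most $\eta_0L\Delta/(nB^2)$ in expectation. Afterwards the expected potential is halved every $n$ iterations. The initial value and each addition therefore enter the sum over $j$ with total weight at most $2n$, and
\[
\sum_j\E V_j^{\cM_l}\le(2\eta_0L\Delta+20\eta_0\Sigma_r)/B^2 .
\]

Let $V_j'$ be the potential of $(\bs_j',b_j')$ as an estimate of the sum $\bv_j'$ of these groups' targets. Subadditivity gives $V_j'\le3(V_j^{\cZ}+V_j^{\cL}+B\sum_{l\ge1}V_j^{\cM_l})$. Thus
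\begin{equation}\label{eq:others}
\sum_j\E V_j'\le12\delta^2G^2J+90\eta_0\Sigma_r+6\eta_0L\Delta .
\end{equation}

\emph{Step 2: the full gradient.} Put $\bv_j=\bm\Phi\nabla F(\bw_j)$, $\bv_{-1}=\mathbf 0$ and $V_j=V(\bv_j-\bs_j,b_j)$, so that $V_{-1}=0$. We have $\|\bv_j-\bv_{j-1}\|\le r_{j-1}$ for all $j\ge0$. For $j=0$ this is the standard consequence $\|\nabla F(\bw_0)\|^2\le2L\Delta$ of Assumption~1.

The starting pair of $\cM_0$ has error
\[
(\bv_j-\bv_{j-1})+(\bv_{j-1}-\bs_{j-1})-(\bv_j'-\bs_j').
\]
By Lemma~\ref{lem:V}(a), its potential is at most $3(2r_{j-1}^2+V_{j-1}+V_j')$. The corrections multiply this bound by $2^{-20}$ in expectation, and $V_j\le2V_j^{\cM_0}+2V_j'$. Therefore
\[
\E V_j\le\eta_0\big(2\E r_{j-1}^2+\E V_{j-1}\big)+3\E V_j' .
\]
This also holds if $\cM_0$ is empty, since then $V_j=V_j'$. Summing and using \eqref{eq:others} gives
\[
\sum_j\E V_j\le37\delta^2G^2J+300\eta_0(\Sigma_r+L\Delta).
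\]
By \eqref{eq:dec} and Lemma~\ref{lem:V}(a), $\Sigma_e\le64\sum_j\E V_j$. Since $64\cdot300\,\eta_0\le1/6$, we get $\Sigma_e\le2368\delta^2G^2J+(\Sigma_g+\Sigma_e)/3+L\Delta/6$. That is,
\begin{equation}\label{eq:err}
\Sigma_e\le3552\,\delta^2G^2J+\Sigma_g/2+L\Delta/4 .
\end{equation}

\emph{Step 3: descent.} Smoothness and the learning rate $1/L$ give
\[
F(\bw_{j+1})\le F(\bw_j)-\frac{\|\nabla F(\bw_j)\|^2}{2L}+\frac{\|\hat\bg_j-\nabla F(\bw_j)\|^2}{2L}.
\]
Hence $\Sigma_g\le2L\Delta+\Sigma_e$. With \eqref{eq:err}, this gives $\Sigma_g\le4.5L\Delta+7104\,\delta^2G^2J$, which implies \eqref{eq:main}.

\emph{Step 4: the number of rounds.} We count in units of $C\lceil d/S\rceil$ rounds and use Lemma~\ref{lem:schedule}.

A fresh estimate for $\cL$ has $c_i^2/\eta\le1$ and $c_i^2/(a_i^2\eta)\le4\Theta/\theta(\delta)\le8n\Theta$. Every $i\in\cM_l$ has $a_i^{-2}\le8n\Theta$ with $n=2^l$, including $l=0$. So a fresh estimate or a correction costs at most $\log^2(2U)+n\Theta$ units.

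Increments occur only when $n\ge2$, and then $\lambda\omega_i\le\theta_i\le1/n$ for the workers involved. Thus \eqref{eq:inc} gives $c_i^2/\eta\le B^2/\eta_0$. It also gives
\[
\frac{c_i^2}{a_i^2\eta}=\frac{nB^2\lambda^2\omega_i^2}{\eta_0a_i^2}\le\frac{8B^2\Theta}{\eta_0}.
\]
For $\cM_l$ this uses $a_i^{-2}\le8n\Theta$. For $\cL$ it uses Lemma~\ref{lem:schedule} and $\lambda\delta=\theta(\delta)\le1/n$. An increment therefore costs at most $B^2(\log^2(2U)+\Theta)$ units.

There are at most $BJ$ increments, and $\cM_0$ uses $20J$ corrections. Any other group of period $n$ uses at most $J/n+1$ fresh estimates or later corrections. All periods are at most $\bar n\le1+2J_0$, and $B\le\bar n$. Hence each $\cM_l$ with $l\ge1$ uses at most $C\log(\bar n+\bar nG^2/(L\Delta))$ initial corrections, which cost at most $J_0(\log^2(2U)+\Theta)$ units. Adding these costs proves \eqref{eq:rounds}.\qed

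\section{Proof of Theorem \ref{th:lower}}
We build a chain of $\ell$ links. The workers in $\cA$ can see the key $\bv_j$ of link $j$ only after the earlier links have been passed. The other workers can see the direction $\bu_j$ of link $j$ only after they have learned its key. Each key must therefore cross the channel.

\subsection{The Hard Losses}
Let $k=\lfloor\kappa/2\rfloor$. Let $\bu_1,\dots,\bu_\ell$ and $\bv_1,\dots,\bv_\ell$ be two orthonormal systems in $\R^k$. Fix a smooth $\chi:\R\to[0,1]$ that equals $1$ on $(-\infty,1]$ and $0$ on $[4,\infty)$. Put
\[
q(t)=\chi(t^2),\qquad \psi(\mathbf p)=\chi(16\|\mathbf p\|^2).
\]
In every dimension, $\psi=1$ for $\|\mathbf p\|\le\frac14$, $\psi=0$ for $\|\mathbf p\|\ge\frac12$, and the first two derivatives of $\psi$ are bounded by absolute constants. Fix also a smooth nondecreasing $\Upsilon$ with $\Upsilon=0$ on $[-\frac12,\frac12]$, $\Upsilon'(t)\ge1$ for $1\le|t|\le2$, and $\Upsilon'(t)=0$ for $|t|\ge3$.

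For $\bz\in\R^\ell$ and $\by\in\R^k$ define
\begin{align*}
\mathbf q_j(\bz)&=\big(q(z_1),\dots,q(z_{j-1}),1-q(z_j)\big),&
\bv(\bz)&=\sum_{j=1}^\ell\psi(\mathbf q_j(\bz))\,\bv_j,\\
f_1(\bz,\by)&=A_1\sqrt{1+\|\by-\bv(\bz)\|^2},&
f_2(\bz,\by)&=\sum_{j=1}^\ell\big[A_2\Upsilon(z_j)+4\psi(\by-\bv_j)\sin z_j\big],
\end{align*}
where $A_1=5(1+4\|\nabla\psi\|_\infty)$ and $A_2=6+A_1\|\nabla\psi\|_\infty\|q'\|_\infty$. Here $\|\nabla\psi\|_\infty$ is the supremum of the Euclidean norm. Let $f=f_1+f_2$.

The sets $\{\|\mathbf q_j\|<\frac12\}$ are disjoint, because the $j$-th requires $q(z_j)>\frac12$ and every later one requires $q(z_j)<\frac12$. So at each point at most one term contributes to $\bv(\bz)$ and its derivatives. The map $\mathbf q_j$ acts coordinatewise, so its first two derivatives have operator norms at most $\|q'\|_\infty$ and $\|q''\|_\infty$. The supports of the functions $\psi(\by-\bv_j)$ are disjoint as well. Consequently, for an absolute constant $A_3\ge1$,
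\[
\|\nabla f_1\|,\ \|\nabla^2f_1\|,\ \|\nabla^2f_2\|\le A_3,\qquad
\|\nabla f_2\|,\ \|\nabla f\|\le A_3\sqrt\ell,\qquad |f_2|\le A_3\ell .
\]

Let $R=32A_3\sqrt\ell$. For $\bx\in\R^k$ put $s(\bx)=\sqrt{1+\|\bx\|^2/R^2}$, $\bm\rho(\bx)=\bx/s(\bx)$ and $z_j(\bx)=\langle\bu_j,\bm\rho(\bx)\rangle$. Define
\[
H_1(\bx,\by)=f_1(\bz(\bx),\by),\qquad
H_2(\bx,\by)=f_2(\bz(\bx),\by)+\frac{R^2}{8}(s(\bx)-1),\qquad H=H_1+H_2 .
\]

\begin{lemma}\label{lem:hard}
There is an absolute constant $A\ge1$ such that the following hold.

(a) $\|\nabla H_1\|\le A$, $\|\nabla H_2\|\le A\sqrt\ell$, both Hessians have norm at most $A$, and $H(\mathbf 0)-\inf H\le A\ell$.

(b) If $|z_\ell(\bx)|<1$, then $\|\nabla H(\bx,\by)\|\ge\frac12$.

(c) For $j\le\ell$ there are functions $H_1^j$, determined by $\bu_{<j}$ and $\bv_{\le j}$, and $H_2^j$, determined by $\bu_{<j}$ and $\bv_{<j}$, with this property. If $|z_l(\bx)|<\frac12$ for all $l\ge j$, then $H_1=H_1^j$ near $(\bx,\by)$. If also $\|\by-\bv_l\|>\frac12$ for all $l\ge j$, then $H_2=H_2^j$ near $(\bx,\by)$.
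\end{lemma}
\begin{proof}
(a) We have $\|\bm\rho\|\le R$ and $\nabla(R^2s)=\bm\rho$. The Jacobian of $\bm\rho$ is $(\mathbf I-\bm\rho\bm\rho^T/R^2)/s$. It has norm at most $1$, and its derivative has norm at most $C/R$. The derivative bounds now follow from the chain rule and $\sqrt\ell\le R$. The bound on the gap follows from $f_1\ge0$, $f_1(\mathbf 0,\mathbf 0)\le\sqrt2A_1$, $|f_2|\le A_3\ell$ and $s\ge1$.

(b) We first show that either $\|\nabla_{\by}f\|\ge1$, or some $j$ has $|z_j|\le2$ and $\partial f/\partial z_j\ge2$. If some $j$ has $1\le|z_j|\le2$, then
\[
\partial f/\partial z_j\ge A_2-4-A_1\|\nabla\psi\|_\infty\|q'\|_\infty=2 .
\]
Otherwise let $j$ be the first index with $|z_j|<1$. Then $\bv(\cdot)=\bv_j$ near $\bz$. If $\|\by-\bv_j\|>\frac14$, then $\|\nabla_{\by}f\|\ge A_1/\sqrt{17}-4\|\nabla\psi\|_\infty\ge1$. If $\|\by-\bv_j\|\le\frac14$, then $\partial f/\partial z_j\ge4\cos1>2$.

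The first alternative proves (b) directly. For the second, put $\bm\xi=\sum_l(\partial f/\partial z_l)\bu_l$. Then $\|\bm\xi\|\le R/32$ and
\[
\nabla_{\bx}H=\frac1s\Big(\mathbf I-\frac{\bm\rho\bm\rho^T}{R^2}\Big)\bm\xi+\frac{\bm\rho}8 .
\]
If $s\ge2$, then $\|\bm\rho\|\ge\sqrt3R/2$, so $\|\nabla_{\bx}H\|\ge\sqrt3R/16-R/64\ge1$. If $s<2$, then
\[
\langle\bu_j,\nabla_{\bx}H\rangle\ge1-\frac{|z_j|\,\|\bm\xi\|}{R}-\frac{|z_j|}8\ge1-\frac1{16}-\frac14>\frac12 .
\]

(c) Define $H_1^j$ by replacing $z_l$ with $0$ for all $l\ge j$. This leaves $q(z_l)=1$ unchanged near the given point, and it makes $\psi(\mathbf q_l)=0$ everywhere for $l>j$. Define $H_2^j$ by deleting the terms $l\ge j$ of $f_2$, which vanish near the given point.
\end{proof}

We may assume $\omega(\cA)\le\frac12$. Otherwise, since all $\omega_i\le\frac12$, the set $\cA$ has a subset with weight in $[\frac14,\frac12]$. Passing to it reduces $\omega(\cA)$ and $\theta(\omega(\cA))$ by a factor of at most $4$, and does not increase $\bar a(\cA)$.

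Write $\theta=\theta(\omega(\cA))$, and set $\tau=16A\varepsilon/(L\theta)$ and $\ell=\lfloor\Lambda\theta/(256A^2)\rfloor$. For large $C_0$ we have $1\le\ell\le k/2$ and $\ell\ge\Lambda\theta/(512A^2)$. Let $(\bx,\by)$ be the first $2k$ coordinates of $\bw/\tau$, and put
\[
F_i(\bw)=\frac{8\varepsilon\tau}{\omega(\cA)}H_1(\bx,\by)\quad(i\in\cA),\qquad
F_i(\bw)=\frac{8\varepsilon\tau}{1-\omega(\cA)}H_2(\bx,\by)\quad(i\notin\cA).
\]
Then $F=8\varepsilon\tau H(\bx,\by)$, and Assumptions 1--4 hold:
\begin{itemize}
\item $F$ has smoothness constant at most $16A\varepsilon/\tau\le L$ and initial gap at most $8\varepsilon\tau A\ell\le\Delta$.
\item The local gradient norms are at most $8A\varepsilon/\omega(\cA)\le G$ in $\cA$, and at most $16A\varepsilon\sqrt\ell\le\sqrt{L\Delta}\le G$ outside $\cA$.
\item Each $F_i$ has smoothness constant at most $8A\varepsilon/(\tau\omega(\cA))\le\lambda L$.
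\item All gradients are supported on $2k\le\kappa$ coordinates.
\end{itemize}
By Lemma~\ref{lem:hard}(b), $\|\nabla F(\bw)\|\ge4\varepsilon$ whenever $|z_\ell(\bx)|<1$.

\subsection{A Simulated Run}
Draw the two orthonormal systems independently and uniformly. We use the spherical cap bound \cite[Lemma 2.2]{ball}: if $\bv$ is uniform on the unit sphere of an $m$-dimensional subspace and $\|\mathbf p\|\le1$, then $\Pr(\langle\bv,\mathbf p\rangle\ge t)\le e^{-mt^2/2}$ for $0\le t<1$. Note that $\|\by-\bv\|\le\frac12$ implies $\langle\bv,\by/\|\by\|\rangle\ge\sqrt3/2$. For $m\ge k/2$ and fixed $\bx,\by$, it follows that
\begin{equation}\label{eq:caps}
\Pr\big(|\langle\bv,\bm\rho(\bx)\rangle|\ge\tfrac12\big)\le2e^{-k/(16R^2)},\qquad
\Pr\big(\|\by-\bv\|\le\tfrac12\big)\le e^{-3k/16}.
\end{equation}

Call an evaluation point a \emph{query}, and order the queries within each round by worker index. Treat the output as a last query by a worker outside $\cA$, so that there are at most $Q$ queries. We may take the protocol to be defined, within its power and query limits, for arbitrary answers.

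Consider a simulated run that starts in stage $1$. In stage $j$, queries are answered with $H_1^j,H_2^j$ in place of $H_1,H_2$. Stage $j$ ends when a worker outside $\cA$ poses a query with $\|\by-\bv_j\|\le\frac12$. That query is answered in stage $j+1$. The simulation stops if stage $\ell$ ends.

A query posed in stage $j$ is \emph{lucky} if $|z_l(\bx)|\ge\frac12$ for some $l\ge j$, or if $\|\by-\bv_l\|\le\frac12$ for some $l>j$. The event that a given query is posed in stage $j$, and the query on that event, are determined by $\bu_{<j}$, $\bv_{\le j}$, the protocol's randomness, the fading and the noise. Given these, each remaining vector is uniform on the unit sphere of a subspace of dimension at least $k/2$. By \eqref{eq:caps},
\[
\Pr(\text{some query is lucky})\le3Q\ell e^{-k/(16R^2)}\le\tfrac14 .
\]
The last inequality follows from the assumption on $\kappa$, since $R^2\le C\ell$ and $\ell\le\Lambda$. For large $C_0$, that assumption also gives $Q\le e^{k/16}$ and $k\ge64$.

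Suppose that no query is lucky and stage $\ell$ does not end. By Lemma~\ref{lem:hard}(c) and induction over the queries, the simulated run equals the true run. Its output has $|z_\ell|<\frac12$, and hence $\|\nabla F(\hat\bw)\|\ge4\varepsilon$.

\subsection{The Duration of a Stage}
Put $I_0=\frac S2\log(1+\bar a(\cA)^2)$ and $t_0=\lfloor k/(64I_0)\rfloor$. Call a stage \emph{short} if it begins and ends with at most $t_0$ transmissions in between. We claim that each stage is short with probability at most $\frac14$.

Condition on the protocol's randomness, all $\bu_l$, the keys $\bv_{<j}$, and the simulated run up to the start of stage $j$. The key $\bv_j$ is then uniform on the unit sphere orthogonal to $\bv_{<j}$. Future fading and noise are independent of it and have their original laws. Continue the run with the answers of stage $j$, without ever ending the stage. Let $Y$ consist of the fading coefficients and channel outputs of the next $t_0$ transmissions, adding idle rounds if necessary.

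The function $H_2^j$ does not depend on $\bv_j$. Hence each action of a worker outside $\cA$ is a function of the part of $Y$ revealed so far, and its signals can be subtracted from the channel outputs. In round $t$, each entry of the remaining signal has magnitude at most $\sum_{i\in\cA}|h_{i,t}|\sqrt{P_i}$. By Minkowski's inequality, this sum has second moment at most $\sigma^2\bar a(\cA)^2$. The chain rule, the Gaussian maximum entropy bound and Jensen's inequality give
\[
I(\bv_j;Y)\le t_0I_0\le k/64 .
\]

The stage is short only if $\bv_j$ is within distance $\frac12$ of one of at most $Q$ points determined by $Y$. Let $p$ be the probability of this event. If $\bv_j$ and $Y$ were independent, its probability would be at most $Qe^{-3k/16}\le e^{-k/8}$ by \eqref{eq:caps}. Data processing for relative entropy therefore gives $pk/8-\log2\le I(\bv_j;Y)$. Since $\log2\le k/64$, we obtain $p\le\frac14$, as claimed.

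Now suppose that $T\le\ell k/(128I_0)$. A completed stage that is not short contains more than $k/(64I_0)$ transmissions. So if stage $\ell$ ends, more than $\ell/2$ stages are short. By Markov's inequality, this has probability at most $\frac12$.

With probability at least $\frac14$, therefore, stage $\ell$ does not end and no query is lucky. It follows that $\E\|\nabla F(\hat\bw)\|^2\ge4\varepsilon^2$ on average over the two orthonormal systems, and hence for at least one choice of them. An $\varepsilon$-accurate protocol must thus have $T>\ell k/(128I_0)$, which gives \eqref{eq:lower}.\qed

\end{document}
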